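\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\TML}{T_{\mathrm{ML}}}
\newcommand{\Tub}{T_{\mathrm{ub}}}
\newcommand{\Tb}{T_{\mathrm{b}}}

\title{Sharp Sample Complexity Bounds for Linear System Identification\\ from Finite Sets of Any Size}
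\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a trajectory must be for the maximum likelihood estimator (MLE) to select the true linear system among $N+1$ candidates. Existing upper and lower bounds differ by a $\log N$ term and by instance-dependent factors. We show that after a burn-in time, which can be bounded without reference to $N$, the exponent of the failure probability is the Chernoff information of the closest competitor, with leading constant one. It follows that on every finite set the MLE needs at most $O(n_x)$ times as many samples as the best estimator, where $n_x$ is the state dimension. An example shows that this factor is of the right order. After a data-independent pruning of the set, $\log N$ can also be replaced by the number of free parameters in a fully instance-specific bound. No assumption is made on stability, on the size of the system matrices, or on the signal-to-noise ratio.
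\end{abstract}

\section{Introduction}
This paper asks how many samples of one noisy trajectory are needed to select a linear time-invariant (LTI) system from a finite list, and how close the MLE comes to that number. Our tools are the Chernoff information of the trajectory laws and a covering argument that applies to stable and unstable systems alike.

Candidate lists occur in fault detection and in multiple-model adaptive control~\cite{NB}. They become long when uncertain parameters are gridded or faults are combined, and most entries are then far from the true system. A guarantee that charges equally for every entry says little about the difficulty of such a problem.

\paragraph*{Related Works}
Finite sample bounds for unconstrained least squares are given in~\cite{Sim,SR}, and lower bounds in~\cite{JP}. Least squares can be inconsistent for explosive systems~\cite{SR}. For a finite set, Chatzikiriakos and Iannelli~\cite{CI} proved an upper bound for the MLE that needs no stability. It requires on the order of $\log(n_xN/\delta)$ blocks of data, each with a large signal-to-noise ratio (SNR). They asked how to reduce its conservatism, and why stability can be dispensed with.

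Ziemann~\cite{Z} gave a Hellinger analysis of the MLE that also avoids stability and also pays $\log N$. Muehlebach, He and Jordan~\cite{MHJ} analyzed exponential weights in closed loop, with a $\log N$ dependence for finite classes and packing arguments for bounded infinite ones. Chatzikiriakos, Jamieson and Iannelli~\cite{CJI} treated general inputs with a sequential test. They require an accumulated excitation of $c'\log(N/\delta)$, with $c'$ depending on the instance. Their lower bound does not contain $N$, and they note that the gap widens for unstable systems. In the misspecified setting of~\cite{CI2}, the upper bound is a sum over all candidates while the lower bound involves one competitor, and the authors suspect that some dependence on the set is unavoidable.

Several of our ingredients are classical. The Chernoff bound is from~\cite{Ch}, and Bhattacharyya distances between Gaussian processes were studied in~\cite{Sch}. For i.i.d.\ data and a fixed set, the closest pair determines the asymptotic error exponent~\cite{LJ}. Estimating on a net and counting its points in balls goes back to Le Cam and Birg\'e~\cite{LC,Bi}. Fano's inequality is combined with a covering in~\cite{YB}.

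\paragraph*{Contribution}
We work in the setting of~\cite{CI} and strengthen its main theorem in three ways. First, we determine the exponent of the failure probability of the MLE, uniformly over all instances, after a burn-in time that need not grow with $N$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Second, the resulting computable bound is within a factor $O(n_x)$ of the optimal sample complexity of \emph{every} finite set (Corollary~\ref{co:ratio}), and the MLE can lose a factor of this order (Proposition~\ref{prop:ex}). Third, the MLE on a pruned set needs $O(\tau_*(d+\log(1/\delta)))$ samples for any $N$. Here $d$ is the number of free parameters and $\tau_*$ is the time needed to separate the true system from any single competitor (Corollary~\ref{co:prune}). The main new step is a count of the candidates in a Chernoff ball (Proposition~\ref{prop:count}). We do not treat the designed inputs of~\cite{CJI} or the misspecification of~\cite{CI2}.

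\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\F$ for the Frobenius norm. A subscript $\theta$ on $\Prob$ or $\Expect$ names the system that generates the data. For a matrix $X$ we set $\Phi(X)=\log\det(I+XX^\top)$. Note that $1+\|X\|_\F^2\le e^{\Phi(X)}$, and that $\Phi(\sqrt kX)\le k\Phi(X)$ for $k\ge1$.

\section{Preliminaries}
\subsection{Problem setup}
The data are generated by
\begin{equation}\label{eq:sys}
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t,w_t\in\R^{n_x}$ and $u_t\in\R^{n_u}$. We observe $\mathcal D_T=(u_0,x_1,\dots,u_{T-1},x_T)$.

\begin{assumption}\label{ass}
The vectors $w_t\sim\N(0,\Sigma_w)$ and $u_t\sim\N(0,\Sigma_u)$, $t\ge0$, are mutually independent, and $\Sigma_w,\Sigma_u\succ0$ are known.
\end{assumption}

We use the coordinates $\Sigma_w^{-1/2}x_t$ and $\Sigma_u^{-1/2}u_t$ throughout, so both covariances equal $I$ without loss of generality. A system is a matrix $\theta=[A\ B]$, and $z_t$ is the column vector $(x_t,u_t)$. The true system $\theta_*=\theta_0$ lies in a known set $\SSet=\{\theta_0,\dots,\theta_N\}$ of distinct systems, with $N\ge1$. Let $d\le n_x(n_x+n_u)$ be the dimension of the affine hull of $\SSet$.

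The \emph{optimal sample complexity} $\Topt(\delta)$ is the least $T$ for which some estimator based on $\mathcal D_T$ fails with probability at most $\delta$ under every $\theta\in\SSet$. This estimator may be tailored to $\SSet$, $T$ and $\delta$.

\subsection{Maximum likelihood estimation}
Let $M_\theta$ be the matrix that maps $\mathcal D_T$ to $(u_0,\,x_1-\theta z_0,\dots,u_{T-1},\,x_T-\theta z_{T-1})$. It is lower triangular with unit diagonal. Under $\theta$ the data therefore have density
\[
p_\theta(y)=(2\pi)^{-(n_x+n_u)T/2}\exp\bigl(-\tfrac12\|M_\theta y\|^2\bigr),
\]
and the MLE is
\begin{equation}\label{eq:mle}
\hat\theta_T\in\argmin_{\theta\in\SSet}\ \sum_{t=0}^{T-1}\|x_{t+1}-\theta z_t\|^2 .
\end{equation}
We count a tie with $\theta_*$ as a failure. Ties have probability zero unless two candidates induce the same law. Let $\TML(\delta)$ be the least horizon from which on the MLE fails with probability at most $\delta$ under every $\theta\in\SSet$.

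\section{Finite sample identification}
\subsection{A sample complexity upper bound}
Under $\theta$, the state $x_t$ has covariance
\[
\Gamma_t(\theta)=\sum_{s=0}^{t-1}A^s(I+BB^\top)(A^s)^\top .
\]
This Gramian is nondecreasing in $t$, and $\Gamma_t(\theta)\succeq I$ for $t\ge1$. Let $R_T(\theta,\theta')$ be the covariance under $\theta$ of the stacked vector $((\theta-\theta')z_t)_{t=0}^{T-1}$. Its trace is the excitation
\begin{equation}\label{eq:E}
E_T(\theta,\theta')=T\|B-B'\|_\F^2+\sum_{t=0}^{T-1}\|(A-A')\Gamma_t(\theta)^{1/2}\|_\F^2=2\,\KL(p_\theta\Vert p_{\theta'}),
\end{equation}
on which the lower bounds of~\cite{CI,CJI} are based. We use it to set the time scale, and we measure the failure probability by a different quantity.

\begin{definition}[Separation time and Chernoff information]
For $\theta\ne\theta'$, let $\tau(\theta,\theta')$ be the least $k$ with $\max\{E_k(\theta,\theta'),E_k(\theta',\theta)\}\ge1$. For any $\theta,\theta'$, let $C_T(\theta,\theta')=\max_{s\in[0,1]}\psi_T(s)$, where
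\begin{equation}\label{eq:psi}
\psi_T(s)=-\log\int p_\theta^{1-s}p_{\theta'}^s=\tfrac12\log\det\bigl((1-s)M_\theta^\top M_\theta+sM_{\theta'}^\top M_{\theta'}\bigr).
\end{equation}
We set
\[
\tau_*=\max_{i\ge1}\tau(\theta_*,\theta_i),\qquad
\tau_\SSet=\max_{i\ne j}\tau(\theta_i,\theta_j),\qquad
C_T^*=\min_{i\ge1}C_T(\theta_*,\theta_i).
\]
\end{definition}

The function $\psi_T$ is concave and the matrix in~\eqref{eq:psi} is banded, so $C_T$ is easy to compute. Since $E_k\ge(k-1)\|\theta-\theta'\|_\F^2$, we have $\tau(\theta,\theta')\le2+\|\theta-\theta'\|_\F^{-2}$. Moreover,
\begin{equation}\label{eq:order}
\tau_*\le\tau_\SSet\le\Topt(1/4).
\end{equation}
Indeed, at horizon $\Topt(1/4)$ any two candidates are at total variation distance at least $1/2$, so their excitation is at least $1$ by Pinsker's inequality.

The first proposition relates the Chernoff information to the system matrices.

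\begin{prop}\label{prop:C}
Let $\theta,\theta'$ be arbitrary systems and $k,T\ge1$. Omitting the argument $(\theta,\theta')$, the following hold.
\begin{enumerate}
\item[(a)] $C_T$ is symmetric in $\theta,\theta'$ and nondecreasing in $T$, and $C_T\ge\lfloor T/k\rfloor C_k$.
\item[(b)] $\frac1{10}\log(1+E_T)\le\frac1{10}\log\det(I+R_T)\le C_T\le\log\det(I+R_T)$.
\item[(c)] $k\,\Phi(B-B')\le10\,C_k$ and $\Phi\bigl(\sqrt k(A-A')\Gamma_k(\theta)^{1/2}\bigr)\le10\,C_{2k}$.
\item[(d)] $W=\Gamma_k(\theta)^{-1/2}\Gamma_k(\theta')\Gamma_k(\theta)^{-1/2}$ satisfies $\Phi(W^{1/2}-I)\le8\,C_k$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:C}. Since $(\log2)/10>1/15$, parts (a) and (b) give
\begin{equation}\label{eq:lin}
C_T^*\ge\lfloor T/\tau_*\rfloor/15 .
\end{equation}
The second proposition bounds the number of candidates in the ball
\[
\mathcal B_k(r)=\{\theta\in\SSet:\ C_{2k}(\theta_*,\theta)\le r\}.
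\]

\begin{prop}\label{prop:count}
There is a universal integer $K_0\ge1$ such that for all $r\ge1$:
\begin{enumerate}
\item[(a)] if $k=\tau_\SSet$, then $\log|\mathcal B_k(r)|\le K_0\,d\,r$;
\item[(b)] if $k=\Topt(1/4)$, then $\log|\mathcal B_k(r)|\le K_0\,n_x\,r$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:count}. Part (b) does not follow from Fano's inequality centered at $\theta_*$, because KL divergences within the ball can be exponentially large in $r$. We split the ball into $e^{O(n_xr)}$ cells, each of which lies within KL divergence $O(r)$ of a single law. We can now state the main theorem, in which $K=120K_0$.

\begin{theorem}\label{th:upper}
Let the data come from~\eqref{eq:sys} under Assumption~\ref{ass}, and define the burn-in time
\begin{equation}\label{eq:Tb}
\Tb=K\min\bigl\{\tau_*\log(N+1),\ \ d\,\tau_\SSet,\ \ n_x\Topt(1/4)\bigr\}.
\end{equation}
The MLE~\eqref{eq:mle} satisfies
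\begin{subequations}
\begin{align}
\Prob_{\theta_*}[\hat\theta_T\ne\theta_*]&\le\mathcal U_T(\theta_*):=\sum_{\theta\in\SSet\setminus\{\theta_*\}}e^{-C_T(\theta_*,\theta)}&&\text{for all }T\ge1,\label{eq:union}\\
\mathcal U_T(\theta_*)&\le\exp\Bigl(-\Bigl(1-\frac{\Tb}{T}\Bigr)C_T^*\Bigr)&&\text{for all }T\ge\Tb.\label{eq:main}
\end{align}
\end{subequations}
In particular, the MLE returns $\theta_*$ with probability at least $1-\delta$ if $T\ge2\Tb$ and $C_T^*\ge2\log(1/\delta)$. The last condition holds if for every $i\ge1$ there is a $k$ with
\begin{equation}\label{eq:snr}
\lfloor T/k\rfloor\log\bigl(1+E_k(\theta_*,\theta_i)\bigr)\ge20\log(1/\delta).
\end{equation}
\end{theorem}

\begin{proof}
We first bound the contribution of each competitor, then show that these contributions are summable at a short horizon, and finally pass to the horizon $T$.

\emph{a) One competitor at a time.}
This step is the classical Chernoff bound. For $s\in[0,1]$,
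\[
\Prob_{\theta_*}[p_{\theta_i}\ge p_{\theta_*}]\le\Expect_{\theta_*}\bigl[(p_{\theta_i}/p_{\theta_*})^s\bigr]=e^{-\psi_T(s)} .
\]
Optimizing over $s$ and summing over $i$ gives~\eqref{eq:union}. Together with~\eqref{eq:lin}, this also shows that $\Topt(\delta)$ is finite.

\emph{b) Summing at a short horizon.}
Among the three pairs
\[
(k,\kappa)=\bigl(\tau_*,K_0\log(N+1)\bigr),\quad(\tau_\SSet,K_0d),\quad\bigl(\Topt(1/4),K_0n_x\bigr)
\]
choose one with the smallest product, so that $\Tb=120\kappa k$. Then $|\mathcal B_k(r)|\le e^{\kappa r}$ for all $r\ge1$. This is trivial for the first pair and is Proposition~\ref{prop:count} for the other two.

Put $c_i=C_{2k}(\theta_*,\theta_i)$ and label the competitors so that $c_1\le\dots\le c_N$. By~\eqref{eq:order} and~\eqref{eq:lin}, $15c_i\ge1$. The ball $\mathcal B_k(15c_i)$ contains $\theta_0,\dots,\theta_i$, so $i+1\le e^{15\kappa c_i}$. Hence
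\begin{equation}\label{eq:sum}
\sum_{i=1}^Ne^{-30\kappa c_i}\le\sum_{i\ge1}(i+1)^{-2}<1 .
\end{equation}

\emph{c) Passing to the full horizon.}
Let $T\ge\Tb$ and $\varepsilon=\Tb/T\le1$. Since $T\ge2k$, Proposition~\ref{prop:C}(a) gives $C_T(\theta_*,\theta_i)\ge Tc_i/(4k)$, that is, $\varepsilon C_T(\theta_*,\theta_i)\ge30\kappa c_i$. Therefore
\[
C_T(\theta_*,\theta_i)\ge(1-\varepsilon)C_T^*+30\kappa c_i ,
\]
and~\eqref{eq:main} follows from~\eqref{eq:sum}. Condition~\eqref{eq:snr} is sufficient by Proposition~\ref{prop:C}(a) and (b).
\end{proof}

\begin{remark}
The integral in~\eqref{eq:psi} can only decrease when the trajectory starts from a nonzero state (Appendix~\ref{app:C}). Theorem~\ref{th:upper} therefore holds for any observed $x_0$, with all quantities still computed for $x_0=0$. We have not optimized constants. The proofs give the factors $120$, $1320$ and $4\cdot10^9$ for the three terms in~\eqref{eq:Tb}. For numerical work one should evaluate~\eqref{eq:union} directly.
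\end{remark}

The term $d\tau_\SSet$ depends on how well the competitors are separated from each other. Section~\ref{sec:ex} shows that for the MLE on $\SSet$ it cannot be replaced by $d\tau_*$. It can be so replaced if near-duplicates are discarded first, which requires neither data nor knowledge of $\theta_*$.

\begin{corollary}\label{co:prune}
Fix $\varepsilon\in(0,1)$ and $T$. Let $\SSet'$ be an inclusion-maximal subset of $\SSet$ in which all distinct $\theta,\theta'$ satisfy $\tau(\theta,\theta')\le\varepsilon T/(Kd)$. If $T\ge Kd\tau_*/\varepsilon$, the MLE on $\SSet'$ fails with probability at most $e^{-(1-\varepsilon)C_T^*}$. For $\varepsilon=1/2$, it returns $\theta_*$ with probability at least $1-\delta$ whenever
\[
T\ge\tau_*\bigl(2Kd+30\log(1/\delta)\bigr).
\]
\end{corollary}

\begin{proof}
Since $\tau_*\le\varepsilon T/(Kd)$, maximality forces $\theta_*\in\SSet'$. The burn-in time of $\SSet'$ is at most $Kd\tau_{\SSet'}\le\varepsilon T$, and removing competitors does not decrease $C_T^*$. Now apply Theorem~\ref{th:upper} to $\SSet'$ and use~\eqref{eq:lin}.
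\end{proof}

\subsection{A sample complexity lower bound}
The next theorem shows that the exponent $C_T^*$ cannot be improved. Let
\[
g(c)=\frac{2^{-10}\,e^{-c}}{33+4c}.
\]

\begin{theorem}\label{th:lower}
Let Assumption~\ref{ass} hold and let $T\ge1$.
\begin{enumerate}
\item[(a)] The MLE satisfies $\Prob_{\theta_*}[\hat\theta_T\ne\theta_*]\ge g(C_T^*)$.
\item[(b)] For every estimator and every $i\ge1$, the failure probabilities under $\theta_*$ and $\theta_i$ sum to at least $g(C_T(\theta_*,\theta_i))$. If both are at most $\delta\le1/4$, then $C_T(\theta_*,\theta_i)\ge\frac1{10}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

The proof uses exponential tilting and is given in Appendix~\ref{app:lower}. We combine it with Theorem~\ref{th:upper} to assess the computable bound
\[
\Tub(\delta)=\min\bigl\{T:\ \max_{\theta\in\SSet}\mathcal U_T(\theta)\le\delta\bigr\}.
\]

\begin{corollary}\label{co:ratio}
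For every finite set $\SSet$ and every $\delta\in(0,1/4]$,
\[
\Topt(\delta)\le\TML(\delta)\le\Tub(\delta)\le\max\bigl\{20\,\Topt(\delta),\ 2K\min\{n_x,d\}\,\Topt(1/4)\bigr\}.
\]
In particular, every estimator that fails with probability at most $\delta$ under each $\theta\in\SSet$ needs at least $\Tub(\delta)/(2Kn_x)$ samples.
\end{corollary}

\begin{proof}
The first inequality holds by definition. The second follows from~\eqref{eq:union}, since $\mathcal U_T$ is nonincreasing in $T$. Let $T$ be the right-hand side and let any member of $\SSet$ play the role of $\theta_*$. By~\eqref{eq:order}, $T\ge2\Tb$. Theorem~\ref{th:lower}(b) at horizon $\Topt(\delta)$ and Proposition~\ref{prop:C}(a) give $C_T^*\ge2\log(1/\delta)$. Thus $\mathcal U_T(\theta_*)\le\delta$ by~\eqref{eq:main}. The last claim uses $\Topt(1/4)\le\Topt(\delta)$.
\end{proof}

\subsection{Analysis of the sample complexity bounds}
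For $T\ge\Tb$, the two theorems give
\[
\Bigl(1-\frac{\Tb}{T}\Bigr)C_T^*\ \le\ -\log\Prob_{\theta_*}[\hat\theta_T\ne\theta_*]\ \le\ C_T^*+\log(33+4C_T^*)+7 .
\]
By~\eqref{eq:lin} and $\Tb\ge\tau_*$, the ratio of the two sides tends to one as $T/\Tb\to\infty$, uniformly over all systems, sets and dimensions. We now discuss the factors that enter these bounds.

\paragraph{Signal-to-noise ratio}
In our coordinates, \cite[Theorem~1]{CI} requires a block length $k$ with $\lfloor T/k\rfloor\ge\frac{320}3\log(2n_xN/\delta)$, together with an SNR condition that implies
\begin{equation}\label{eq:old}
\|B_*-B_i\|_\F^2+\Bigl\|(A_*-A_i)\sum_{s=0}^{\lfloor k/2\rfloor}A_*^s\,[B_*\ I]\Bigr\|_\F^2\ge354\,n_x\qquad\text{for all }i\ge1 .
\end{equation}
If $A_*$ is stable and some competitor is close enough, \eqref{eq:old} fails for every $k$, and that theorem gives no guarantee at any horizon. Condition~\eqref{eq:snr}, in contrast, always holds for large $T$.

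Theorem~\ref{th:upper} also contains the earlier result. By Cauchy--Schwarz, the left side of~\eqref{eq:old} is at most $E_{2\lfloor k/2\rfloor+2}(\theta_*,\theta_i)\le E_{3k}(\theta_*,\theta_i)$. The conditions of~\cite{CI} and Proposition~\ref{prop:C} then give $C_T^*\ge\frac12\lfloor T/(3k)\rfloor\ge\log(N/\delta)$, so the sum in~\eqref{eq:union} is at most $\delta$.

\paragraph{Unstable systems}
By Proposition~\ref{prop:C}(b), the exponent is of the order of $\log\det(I+R_T)$, which can be far smaller than $\Tr R_T=E_T$. When $E_T$ grows exponentially, the lower bounds of~\cite{CI,CJI} only force $T$ to be of order $\log\log(1/\delta)$. However, $\|M_\theta\|\le1+\|\theta\|$, so $C_T$ grows at most linearly in $T$ by~\eqref{eq:psi}. Theorem~\ref{th:lower} thus shows that a fixed horizon must be of order $\log(1/\delta)$ for explosive systems too.

\paragraph{Size of the set}
In the worst case, the first two terms of~\eqref{eq:Tb} are necessary for every estimator. Take a subspace of systems of dimension $p\ge2$ and its Frobenius ball of radius $\eta\le1/2$. Let $\SSet$ be a maximal subset of this ball with pairwise distances at least $\eta/2$. Then $d\le p$, $2^p\le N+1\le5^p$ and $\tau_\SSet\le5/\eta^2$. Also $\Gamma_t\preceq2I$, so $E_T\le8T\eta^2$ for all pairs. Fano's inequality~\eqref{eq:fano} gives $\frac34p\log2\le4\eta^2\Topt(1/4)+\log2$, and hence $\Topt(1/4)\ge p\,\tau_\SSet/120$.

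\paragraph{State dimension}
The factor $n_x$ is caused by large gains. Suppose that $\|R_T(\theta,\theta_*)\|\le\beta$ for all $T$ and all $\theta\in\SSet$. Then $E_k(\theta,\theta_*)\le(1+\beta)\log\det(I+R_k(\theta,\theta_*))\le10(1+\beta)r$ on $\mathcal B_k(r)$. Applying~\eqref{eq:fano} with $Q=\Prob_{\theta_*}$ proves Proposition~\ref{prop:count}(b), and hence Theorem~\ref{th:upper}, with $1+\beta$ in place of $n_x$. The next section shows that $n_x$ is needed in general.

\section{Analytical example}\label{sec:ex}
The following construction uses a repeated explosive eigenvalue, the mechanism behind the inconsistency of least squares in~\cite{SR}.

\begin{prop}\label{prop:ex}
Fix $\delta\in(0,1/4]$ and $n_u$.
\begin{enumerate}
\item[(a)] For every $n_x\ge4$ there are sets with arbitrarily large $\Topt(\delta)$ and $\TML(\delta)\ge\frac{n_x-3}{3}\,\Topt(\delta)$.
\item[(b)] For $n_x=3$ and every large integer $\ell$, there is an instance with $d=2$ and $\tau_*\le\ell+2$ on which the MLE fails with probability at least $1/3$ at $T=2^\ell$.
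\end{enumerate}
\end{prop}

\begin{proof}
Split the state as $x=(\xi,y)\in\R^2\times\R^m$. Let all input matrices be zero, and for $i=1,\dots,N$ let
\[
A_0=\begin{bmatrix}2I&0\\0&0\end{bmatrix},\qquad
A_i=\begin{bmatrix}2I&0\\b_iv_i^\top&0\end{bmatrix},\qquad
v_i=\begin{bmatrix}\cos(\pi i/N)\\ \sin(\pi i/N)\end{bmatrix},
\]
where $0<\|b_i\|\le\sqrt m\,2^{-\ell}$. The process $\xi$ has the same law under all candidates, so
\begin{equation}\label{eq:exE}
E_k(\theta_0,\theta_i)=E_k(\theta_i,\theta_0)=\|b_i\|^2\sum_{t<k}(4^t-1)/3 .
\end{equation}

\emph{Failure of the MLE.}
Let $2^T\le N$ and let $\theta_0$ generate the data. Let $i$ be the random index that minimizes $|v_i^\top\xi_T|$, so that $|v_i^\top\xi_T|\le2\|\xi_T\|/N$. Solving the recursion backwards gives $\xi_t=2^{t-T}\xi_T-\rho_t$, where $\Expect\|\rho_t\|^2\le2\sum_{j\ge1}4^{-j}<1$. Also $\Expect\|\xi_T\|^2\le4^T\le N^2$. For $t<T$, the quantity $|v_i^\top\xi_t|\le\|\xi_T\|/N+\|\rho_t\|$ therefore has second moment at most $4$. Hence
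\[
\gamma^2:=\|b_i\|^2\sum_{t<T}(v_i^\top\xi_t)^2\qquad\text{satisfies}\qquad\Expect\gamma\le2\sqrt{mT}\,2^{-\ell}.
\]
The vectors $y_1,\dots,y_T$ are i.i.d.\ standard normal and independent of $\xi$. Given $\xi$, the log-likelihood ratio $\log(p_{\theta_i}/p_{\theta_0})$ thus has law $\N(-\gamma^2/2,\gamma^2)$, and it is nonnegative with probability at least $\frac12-\frac\gamma2$. Consequently,
\begin{equation}\label{eq:exfail}
\Prob_{\theta_0}[\hat\theta_T\ne\theta_0]\ge\tfrac12-\sqrt{mT}\,2^{-\ell}\qquad\text{whenever }2^T\le N .
\end{equation}

\emph{Part (a).}
Take $m=n_x-2$, $N=2^{\ell(m-1)}$ and $b_i=2^{-\ell}(1,q_i)$, where $q_i$ runs through the grid $2^{-\ell}\{1,\dots,2^\ell\}^{m-1}$. For large $\ell$, \eqref{eq:exfail} gives $\TML(\delta)>\ell(n_x-3)$.

Now consider an estimator that looks only at $y_{3\ell}$. If the first entry has modulus at most $2^{3\ell/2}$, it returns $\theta_0$. Otherwise it divides the other entries by the first and returns the candidate with the nearest $q_i$. Under $\theta_0$ its failure probability tends to zero as $\ell\to\infty$. Under $\theta_i$ we have $y_{3\ell}=\zeta(1,q_i)+w$, where $w\sim\N(0,I_m)$ and $\zeta$ is an independent centered Gaussian with variance $4^{-\ell}(4^{3\ell-1}-1)/3$. The first entry therefore exceeds the threshold with probability $1-O(2^{-\ell/2})$. In that case each ratio is within $2\|w\|2^{-3\ell/2}$ of the corresponding entry of $q_i$, so the answer is correct unless $\|w\|\ge2^{\ell/2-2}$.

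These estimates are uniform in $i$, so $\Topt(\delta)\le3\ell$ for large $\ell$. Finally, $\Topt(\delta)\ge\tau_*\to\infty$ by~\eqref{eq:order} and~\eqref{eq:exE}.

\emph{Part (b).}
Take $m=1$, $b_i=2^{-\ell}$ and $N=2^{2^\ell}$. Then $d=2$, and~\eqref{eq:exE} gives $\tau_*\le\ell+2$. Apply~\eqref{eq:exfail} with $T=2^\ell$.
\end{proof}

Part (a) and Corollary~\ref{co:ratio} show that, for every $n_u$ and every $\delta\le1/4$,
\[
\sup_{\SSet}\ \frac{\TML(\delta)}{\Topt(\delta)}=\Theta(n_x)
\]
with universal constants. In part (b), for fixed $\delta$, the pruned MLE of Corollary~\ref{co:prune} succeeds with $O(\ell)$ samples, while the plain MLE still fails at $2^\ell$.

This also answers the question in~\cite{CI} of whether stability is dispensable because of the estimator or because of the finite set. The MLE is least squares restricted to $\SSet$, and part (b) shows that it inherits the weakness of least squares when $\SSet$ is very fine. Theorem~\ref{th:upper} shows that either a small set or a well-separated set of any size removes that weakness.

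\section{Conclusion}
We determined the failure exponent of the MLE on an arbitrary finite set of LTI systems, after a burn-in time that can be bounded independently of the number of candidates. The worst-case ratio between the sample complexity of the MLE and the optimal one is $\Theta(n_x)$. The optimal sample complexity of a given set is thereby located up to a factor $O(\min\{n_x,d\})$, and an explicit formula that is accurate up to a universal constant remains open. Our proofs use the joint Gaussianity of the trajectory, so other noise laws and adaptive inputs would need further ideas.

\appendix

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Fix $i$ and write $p_0=p_{\theta_*}$, $p_1=p_{\theta_i}$ and $C=C_T(\theta_*,\theta_i)$. The MLE fails on $\{p_1\ge p_0\}$. The two failure probabilities of any estimator sum to at least $\int\min\{p_0,p_1\}\ge\Prob_{\theta_*}[p_1\ge p_0]$. Part (a) and the first claim of (b) therefore follow from
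\begin{equation}\label{eq:goal}
\Prob_{\theta_*}[p_1\ge p_0]\ge g(C).
\end{equation}
If $C=0$, then $p_0=p_1$ and~\eqref{eq:goal} is trivial. Assume $C>0$.

\emph{a) Tilting.}
Since $\psi_T(0)=\psi_T(1)=0$, the maximum is attained at some $s\in(0,1)$ with $\psi_T'(s)=0$. The function $q=e^Cp_0^{1-s}p_1^s$ is a centered Gaussian density. With $Y=s\log(p_1/p_0)$ we have $\log(q/p_0)=C+Y$ and $\Expect_qY=-s\psi_T'(s)=0$.

Choose linear coordinates in which $p_0$ is $\N(0,I)$ and $q$ is $\N(0,\diag(\lambda_j))$. Under $q$ we have $\log(q/p_0)=\frac12\sum_j((\lambda_j-1)\zeta_j^2-\log\lambda_j)$, with independent standard normal $\zeta_j$. Hence
\[
C=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j),\qquad
Y=\tfrac12\sum_j(\lambda_j-1)(\zeta_j^2-1),\qquad
\sigma^2:=\Expect_qY^2=\tfrac12\sum_j(\lambda_j-1)^2>0 .
\]
We have $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max\{1,\lambda\})$ and $\lambda_j\le1+\sqrt2\sigma$. Thus $\sigma^2\le2C(1+\sqrt2\sigma)$, which gives $\sigma\le2\sqrt2\,C+\sqrt{2C}\le1+4C$.

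\emph{b) The density near zero.}
Let $X=Y/\sigma$, under $q$. The fourth cumulant of $Y$ is $3\sum_j(\lambda_j-1)^4\le12\sigma^4$, so $\Expect X^4\le15$. H\"older's inequality gives $\Expect|X|\ge15^{-1/2}>1/4$. Since $X$ is centered,
\[
\tfrac18<\Expect\max\{X,0\}\le\tfrac1{32}+8\,\Prob\bigl[\tfrac1{32}<X\le8\bigr]+\tfrac{15}{8^3}.
\]
So $\Prob[\frac1{32}<X\le8]>2^{-7}$, and the density of $X$ exceeds $2^{-10}$ somewhere in $(\frac1{32},8]$. The same holds for $-X$.

Chi-square laws are self-decomposable, and this class is closed under real affine maps and independent sums. Every self-decomposable law on $\R$ is unimodal~\cite{Ya}. The density of $X$ is therefore at least $2^{-10}$ on all of $[-\frac1{32},\frac1{32}]$.

\emph{c) Undoing the tilt.}
Using $(1-e^{-v})/v\ge1/(1+v)$ for $v>0$,
\[
\Prob_{\theta_*}[Y>0]=e^{-C}\,\Expect_q\bigl[e^{-Y}\mathbf 1_{\{Y>0\}}\bigr]\ge2^{-10}e^{-C}\int_0^{1/32}e^{-\sigma x}\,dx\ge\frac{2^{-10}e^{-C}}{32+\sigma}\ge g(C).
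\]
This proves~\eqref{eq:goal}.

For the last claim, the total variation distance $\mathrm{TV}$ between $p_0$ and $p_1$ is at least $1-2\delta$. Le Cam's inequality $(\int\sqrt{p_0p_1})^2\le1-\mathrm{TV}^2$ \cite[Ch.~2]{Ts} gives $e^{-2C}\le4\delta(1-\delta)$. This is at most $\delta^{1/5}$, because $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$ and is below $1$ at $\delta=1/4$. \qed

\section{Proof of Proposition~\ref{prop:C}}\label{app:C}
\emph{Part (a).}
Symmetry follows by exchanging $s$ and $1-s$. Fix $s$, and let $J_T(x)$ be the integral in~\eqref{eq:psi} for trajectories started at $x_0=x$. Its integrand is a fixed constant times $e^{-Q_x(y)/2}$. Here $Q_x\ge0$ is a quadratic polynomial in $y$ whose Hessian is positive definite and does not depend on $x$, and $\min Q_0=0$. Completing the square gives $J_T(x)=J_T(0)e^{-\min Q_x/2}\le J_T(0)$.

By the Markov property, integrating out the last $T'$ steps yields $J_{T+T'}(0)\le J_T(0)J_{T'}(0)$. So $\psi_T(s)$ is superadditive in $T$. It is nonnegative by H\"older's inequality, and both remaining claims follow.

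\emph{Part (b).}
The first inequality is $1+\Tr R_T\le\det(I+R_T)$. For the others, let $M=M_\theta$ and $D=M_\theta-M_{\theta'}$. On the convex set $\{(a,b):b\ge a^2\}$ define
\[
f(a,b)=\log\det\bigl((M-aD)^\top(M-aD)+(b-a^2)D^\top D\bigr).
\]
Since $D$ is strictly lower triangular, $\det(M-aD)=1$ for every real $a$. The matrix in the definition of $f$ is thus positive definite. It is also affine in $(a,b)$, so $f$ is concave. Moreover, $f$ is nondecreasing in $b$, and
\[
f(a,a^2)=0,\qquad f(s,s)=2\psi_T(s),\qquad f(0,1)=\log\det(I+R_T).
\]
The last identity holds because $DM^{-1}M^{-\top}D^\top$ is the covariance of $D\mathcal D_T$ under $\theta$, which is $R_T$ padded with zeros.

Since $(\frac25,\frac25)=\frac15(0,1)+\frac45(\frac12,\frac14)$, concavity gives $2C_T\ge\frac15f(0,1)$. Since $(0,\frac{s+s^2}2)=\frac12(s,s)+\frac12(-s,s^2)$, it also gives $f(0,1)\ge f(0,\frac{s+s^2}2)\ge\psi_T(s)$ for every $s\in[0,1]$.

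\emph{Part (c).}
We have $R_1=(B-B')(B-B')^\top$, so the first claim follows from (b) and $C_k\ge kC_1$. For the second, write $R_{2k}=\Psi\Psi^\top$, where $\Psi$ has block rows $\Psi_0,\dots,\Psi_{2k-1}$. Sylvester's determinant identity and the concavity of $\log\det$ give
\[
\log\det(I+R_{2k})\ge\log\det\Bigl(I+\sum_{t=k}^{2k-1}\Psi_t^\top\Psi_t\Bigr)\ge\frac1k\sum_{t=k}^{2k-1}\log\det\bigl(I+k\Psi_t\Psi_t^\top\bigr).
\]
The matrix $\Psi_t\Psi_t^\top$ is the covariance of $(\theta-\theta')z_t$. For $t\ge k$ it dominates $(A-A')\Gamma_k(\theta)(A-A')^\top$. Now apply (b).

\emph{Part (d).}
Let $a_j$ be the eigenvalues of $W^{1/2}$, and define $y_j\ge0$ by $1+y_j=(a_j+a_j^{-1})/2$. The two laws of $x_k$ have Bhattacharyya coefficient $\prod_j(1+y_j)^{-1/2}$. Passing to a marginal does not decrease this coefficient, so $\sum_j\log(1+y_j)\le2\psi_k(1/2)\le2C_k$. Finally, $(a_j-1)^2=2a_jy_j\le4y_j(1+y_j)$, and hence
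\[
1+(a_j-1)^2\le(1+2y_j)^2\le(1+y_j)^4 .
\]
Taking logarithms and summing over $j$ proves the claim. \qed

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}
Write $\Gamma_\theta=\Gamma_k(\theta)$ and $\Gamma_*=\Gamma_k(\theta_*)$, and define the $n_x\times n_x$ matrices
\[
W_\theta=\Gamma_*^{-1/2}\Gamma_\theta\Gamma_*^{-1/2},\qquad Y_\theta=\bigl((B-B_*)(B-B_*)^\top\bigr)^{1/2}.
\]
By Proposition~\ref{prop:C}, used with both orders of the pair $(\theta_*,\theta)$, every $\theta\in\mathcal B_k(r)$ satisfies
\begin{align}
\Phi(W_\theta^{1/2}-I)&\le8r,\label{eq:b1}\\
\Phi\bigl(\sqrt k(A-A_*)\Gamma^{1/2}\bigr)&\le10r\quad\text{for }\Gamma\in\{\Gamma_*,\Gamma_\theta\},\label{eq:b2}\\
\Phi(\sqrt kY_\theta)\le k\,\Phi(Y_\theta)&\le10r.\label{eq:b3}
\end{align}

\paragraph{Part (a)}
Use the Euclidean norm $|\theta|^2=k\|A\Gamma_*^{1/2}\|_\F^2+k\|B\|_\F^2$. By~\eqref{eq:b2} and~\eqref{eq:b3}, $|\theta-\theta_*|^2\le2e^{10r}$ on the ball. By~\eqref{eq:b1}, $\|W_\theta^{1/2}\|\le2e^{4r}$, so $\Gamma_\theta\preceq4e^{8r}\Gamma_*$. Since $k=\tau_\SSet$, distinct members of the ball satisfy
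\[
1\le\max\{E_k(\theta,\theta'),E_k(\theta',\theta)\}\le4e^{8r}|\theta-\theta'|^2 .
\]
Comparing volumes in the $d$-dimensional affine hull of $\SSet$ gives $|\mathcal B_k(r)|\le(1+4\sqrt2\,e^{9r})^d\le e^{11dr}$.

\paragraph{Part (b)}
We use Fano's inequality in the following form (cf.~\cite{YB,Ts}). If an estimator identifies each of the laws $P_1,\dots,P_L$ with probability at least $3/4$, then for every law $Q$,
\begin{equation}\label{eq:fano}
\tfrac34\log L\le\max_j\KL(P_j\Vert Q)+\log2 .
\end{equation}
We partition the ball three times with Lemma~\ref{le:cover} from Appendix~\ref{app:cover}, and then apply~\eqref{eq:fano} in each cell.

\emph{Step 1: the Gramians.}
Apply the lemma to $W_\theta^{1/2}-I$ with $h=8r$. This gives at most $e^{40n_xr}$ cells. For $\theta,\theta'$ in one cell and any vector $v$,
\[
\|W_\theta^{1/2}v\|^2\le\bigl(\|W_{\theta'}^{1/2}v\|+12\|v\|\bigr)^2\le145\bigl(\|W_{\theta'}^{1/2}v\|^2+\|v\|^2\bigr).
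\]
Hence $\Gamma_\theta+\Gamma_*\preceq146(\Gamma_{\theta'}+\Gamma_*)$. Fix a member $\theta^\circ$ of the cell and put $H=k(\Gamma_{\theta^\circ}+\Gamma_*)/146$. Every $\theta$ in the cell then satisfies
\begin{equation}\label{eq:H}
H\preceq k(\Gamma_\theta+\Gamma_*)\preceq146^2H .
\end{equation}

\emph{Step 2: the state matrices.}
For $P,P'\succeq0$ we have $\det(I+P+P')\le\det(I+P)\det(I+P')$. With~\eqref{eq:b2} and~\eqref{eq:H}, this gives $\Phi((A-A_*)H^{1/2})\le20r$. The lemma splits each cell into at most $e^{100n_xr}$ parts. For $\theta,\theta'$ in one part, \eqref{eq:H} yields
\begin{equation}\label{eq:Aclose}
k\|(A-A')\Gamma_\theta^{1/2}\|_\F^2\le146^2\|(A-A')H^{1/2}\|_\F^2\le146^2\cdot1280\,r .
\end{equation}

\emph{Step 3: the input matrices.}
Apply the lemma to $\sqrt kY_\theta$ with $h=10r$. Each part splits into at most $e^{50n_xr}$ final cells, on which
\begin{equation}\label{eq:Yclose}
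k\|Y_\theta-Y_{\theta'}\|_\F^2\le640\,r .
\end{equation}
In total there are at most $e^{190n_xr}$ final cells.

\emph{Step 4: the size of a final cell.}
Fix a member $\theta'$ of a final cell and put $V=I+Y_{\theta'}^2$. Let $Q$ be the law of $\mathcal D_k$ for the system $[A'\ B_*]$ with standard normal inputs and noise covariance $V$. This law treats the input mismatch as extra noise, which is why $n_u$ does not enter the bound. For $\theta$ in the same cell, the chain rule gives
\begin{align*}
2\,\KL(\Prob_\theta\Vert Q)&=\sum_{t=0}^{k-1}\Bigl(\log\det V+\Tr V^{-1}-n_x+\Expect_\theta\bigl\|V^{-1/2}\bigl((A-A')x_t+(B-B_*)u_t\bigr)\bigr\|^2\Bigr)\\
&\le k\,\Phi(Y_{\theta'})+k\|V^{-1/2}Y_\theta\|_\F^2+k\|(A-A')\Gamma_\theta^{1/2}\|_\F^2 .
\end{align*}
Here we used $V\succeq I$, the independence of $x_t$ and $u_t$, and $\Gamma_t(\theta)\preceq\Gamma_\theta$. Since $v/(1+v)\le\log(1+v)$ for $v\ge0$,
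\[
\|V^{-1/2}Y_\theta\|_\F^2\le2\|V^{-1/2}Y_{\theta'}\|_\F^2+2\|Y_\theta-Y_{\theta'}\|_\F^2\le2\Phi(Y_{\theta'})+2\|Y_\theta-Y_{\theta'}\|_\F^2 .
\]
By~\eqref{eq:b3}, \eqref{eq:Aclose} and~\eqref{eq:Yclose},
\[
2\,\KL(\Prob_\theta\Vert Q)\le(30+1280+146^2\cdot1280)\,r\le3\cdot10^7r .
\]
As $k=\Topt(1/4)$, some estimator identifies each member of the cell from $\mathcal D_k$ with probability at least $3/4$. By~\eqref{eq:fano}, the cell has at most $\exp(2\cdot10^7r+1)$ members. Therefore
\[
\log|\mathcal B_k(r)|\le190n_xr+2\cdot10^7r+1,
\]
and both parts hold with $K_0=3\cdot10^7$. \qed

\section{Covering matrices with bounded log-determinant}\label{app:cover}
A direct volume argument covers the set below with $e^{O(n^2h)}$ cells. The lemma saves a factor $n$ in the exponent by paying only for the large singular values.

\begin{lemma}\label{le:cover}
For $n\ge1$ and $h\ge1$, the set $\{X\in\R^{n\times n}:\Phi(X)\le h\}$ can be partitioned into at most $e^{5nh}$ cells such that any $X,X'$ in one cell satisfy $\|X-X'\|\le12$ and $\|X-X'\|_\F^2\le64h$.
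\end{lemma}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $X$ that exceed $4$, where $m=0$ is allowed. Put $G=\diag(\lceil\sigma_1\rceil,\dots,\lceil\sigma_m\rceil)$ and $\mathcal K=\{Z\in\R^{n\times m}:\|Z\|\le1\}$. The singular value decomposition gives $X=UGV^\top+X_0$, with $U,V\in\mathcal K$ and with $X_0$ carrying the remaining singular values. We have $\sigma^2\le\frac{16}{\log17}\log(1+\sigma^2)$ for $0\le\sigma\le4$, and $3\lceil\sigma\rceil\le1+\sigma^2$ for $\sigma>4$. Thus
\[
\|X_0\|\le4,\qquad\|X_0\|_\F^2\le\frac{16h}{\log17},\qquad m\le\frac h{\log17},\qquad\det(3G)\le e^h .
\]

For each $G$, fix a maximal set $\mathcal Z_G\subset\mathcal K$ whose distinct members satisfy $\|(Z-Z')G\|>1$. The sets $ZG+\frac12\mathcal K$, $Z\in\mathcal Z_G$, are disjoint. They lie in $\frac32\mathcal KG$, because $\mathcal K\subseteq\mathcal KG$. Comparing volumes gives $|\mathcal Z_G|\le\det(3G)^n$.

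By maximality there are $U',V'\in\mathcal Z_G$ with $\|(U-U')G\|\le1$ and $\|(V-V')G\|\le1$. Assign $X$ to the cell labelled $(G,U',V')$. In the identity
\[
X-U'GV'^\top=(U-U')GV^\top+U'G(V-V')^\top+X_0,
\]
each of the first two terms on the right has rank at most $m$ and spectral norm at most $1$. The left side therefore has spectral norm at most $6$ and Frobenius norm at most $6\sqrt{h/\log17}\le4\sqrt h$. The triangle inequality gives the stated diameters.

The diagonal entries of $G$ are integers that are at least $5$. Summing over all such $G$ with $\det(3G)\le e^h$, the number of labels is at most
\[
\sum_G\det(3G)^{2n}\le e^{(2n+2)h}\sum_G\det(3G)^{-2}\le e^{(2n+2)h}\sum_{m\ge0}\Bigl(\sum_{j\ge5}\frac1{9j^2}\Bigr)^m\le2e^{(2n+2)h}\le e^{5nh}.\qedhere
\]
\end{proof}

\end{document}
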